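# Wasserstein Schedule Design for Brownian Bridge Diffusion Is NP-Hard under Gaussian Mixture Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi and Elad design schedules for Brownian Bridge Diffusion Models (BBDM) through closed-form surrogate objectives under a Mixture-of-Gaussians (MoG) prior. They leave optimization over all valid schedules open. We show that this optimization can be approximated efficiently for the surrogate, but not for the actual sampler unless P = NP. Consider the sampler with the exact denoiser of an explicit $d$-dimensional MoG with diagonal, unequal covariances. For every fixed $\varepsilon\in(0,1/8)$, it is NP-hard to distinguish two cases. In the first, some schedule of at most $d^{\varepsilon}$ steps has vanishing Wasserstein error relative to the posterior spread. In the second, every schedule of at most $d^{1/4-\varepsilon}$ steps essentially returns the posterior mean. The hard priors have polynomially bounded parameters and one dominant component. For the surrogate objectives, given the component weights and posterior eigenvalues, we obtain a polynomial-time approximation scheme over the full schedule space.

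## 1 Introduction

Diffusion models restore a degraded signal through a sequence of denoising steps. In BBDM (Li et al., 2023), these steps follow a stochastic bridge from the observation to the clean signal. The schedule of the bridge decides whether the output concentrates near the posterior mean or spreads like a posterior sample.

Levi and Elad (2026) study this choice under a MoG prior. The exact denoiser is explicit, but the resulting *oracle chain* is nonlinear. They therefore freeze the mixture label and obtain a *selected-label surrogate* with closed-form Wasserstein and MSE objectives. They search a four-parameter family, and name optimization over the full schedule space as a central open direction.

How far can this program go? One would like to optimize the surrogate globally, and then to dispense with it and optimize the oracle chain. The setting looks favorable for both tasks, since the prior is known, the denoiser is exact, and the posterior can be sampled directly.

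In this work we solve the first task to any fixed relative accuracy and prove that the second is NP-hard. The hardness comes from the *covariance deficit* identified by Levi and Elad. The deficit accumulated up to a given step is a deterministic function of the schedule, and in high dimension it can be read from the norm of the current state. The exact denoiser can therefore observe the schedule that drives it. We build a mixture whose denoiser interprets the schedule as a truth assignment and checks it against a formula. The sampler restores the posterior variance only if the check succeeds.

In summary, our contributions are: (i) a MoG for which every schedule within a given budget either encodes a satisfying assignment or collapses to the posterior mean; (ii) NP-hardness of Wasserstein schedule design for the oracle chain, even when $d^{1/4-\varepsilon}$ steps are allowed and $d^{\varepsilon}$ suffice; and (iii) an approximation scheme for every blend of the two surrogate objectives, given the posterior spectra.

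Sections 2–5 present the results, Section 6 reviews related work, and the appendices contain the proofs.

## 2 Background and Problem Setup

### 2.1 The oracle chain in the precision scale

Let $y\mid x_0\sim\mathcal N(Hx_0,\sigma_y^2I)$ with a MoG prior. The posterior $P=p(x_0\mid y)$ is again a MoG. Write $\bar x$ for its mean and $V=\operatorname{tr}\operatorname{Cov}(P)$ for the minimum MSE.

The bridge has marginals $\mathcal N((1-m_s)x_0+m_sy,\delta_sI)$. An $S$-step schedule is *valid* if $0=m_0<\dots<m_S=1$, $\delta_0=\delta_S=0$, and the precisions $\rho_s=(1-m_s)^2/\delta_s$ are finite, positive and nonincreasing for $0<s<S$. The oracle chain uses $\mathbb E[x_0\mid x_s,y]$ in the BBDM reverse rule.

Put $N=S-1$, $t_0=0$, $t_k=\rho_{S-k}$ and $\Delta_k=t_{k+1}-t_k$. Let $D(t,\theta)$ be the mean of the law proportional to $e^{\langle\theta,x\rangle-t\|x\|^2/2}P(dx)$.

**Lemma 2.1.** *With $Z$ a standard Brownian motion, the oracle reconstruction $\hat x_0$ is generated by*
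$$
\theta_0=0,\qquad D_k=D(t_k,\theta_k),\qquad \theta_{k+1}=\theta_k+\Delta_kD_k+Z(t_{k+1})-Z(t_k),\qquad \hat x_0=D_N. \tag{1}
$$
*Every sequence $0<t_1\le\dots\le t_N$ arises from a valid schedule.*

We therefore identify a schedule with its *levels* $t_k$. Equation (1) is the Euler scheme for stochastic localization (Eldan, 2013; see Wainwright, 2026).

### 2.2 Two design problems

The *oracle problem* is to minimize $\mathcal W=W_2^2(\operatorname{Law}(\hat x_0),P)$. Returning the posterior mean gives $\mathcal W=V$.

The *surrogate problem* is to minimize $J_\beta=(1-\beta)J^{W_2}_{\rm MOG}+\beta J^{\rm MSE}_{\rm MOG}$ for a given $\beta\in[0,1]$. Let $\pi_r$ be the prior weights and $\lambda_{r,i}$ the eigenvalues of the component posterior precisions. Section 6 and Appendix F.2 of Levi and Elad give
$$
J_\beta=\sum_{r,i}\frac{\pi_r}{\lambda_{r,i}}F\big(f(\lambda_{r,i})\big),\qquad 
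f(\lambda)=1-\sum_{k=1}^N\frac{\lambda(t_k-t_{k-1})}{(\lambda+t_k)^2}, \tag{2}
$$
where $F(f)=(1-\beta)(1-\sqrt{1-f})^2+\beta(2-f)$. The function $f$ is the relative covariance deficit.

## 3 The Hardness of Oracle Schedule Design

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be a 3-CNF formula with $n$ variables and $n'$ clauses. Let $q\ge C(n+n')$ and $4q^2\le B\le2^q$ be integers. In time polynomial in $B$ one can construct a MoG $P$ with at most $q$ components, diagonal covariances, and dimension $B^4q^{52}\le d\le2B^4q^{52}$. Its parameters are ratios of integers of magnitude at most $d^C$.*

*Each schedule determines a truth assignment, computable in polynomial time when its levels are rational, and the following hold.*

1. *If $\Phi$ is satisfiable, some schedule with $S\le4q^2$ has $\mathcal W\le CV/q$.*
2. *If a schedule has $S\le B$ and its assignment does not satisfy $\Phi$, then $\mathbb E\|\hat x_0-\bar x\|^2\le CV/q$. In particular, $\mathcal W\ge(1-2\sqrt{C/q})V$.*

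The second statement covers arbitrary real levels and step sizes. For an unsatisfiable formula, no schedule within the budget moves appreciably along the distortion–perception tradeoff.

**Corollary 3.2.** *For every $\varepsilon\in(0,1/8)$ there is $c>0$ such that, given a MoG prior with diagonal covariances and $H=0$, it is NP-hard to distinguish between these cases:*

- *Some schedule with $S\le d^{\varepsilon}$ has $\mathcal W\le d^{-c}V$.*
- *Every schedule with $S\le d^{1/4-\varepsilon}$ has $\mathcal W\ge(1-d^{-c})V$.*

*Unless P = NP, no polynomial-time algorithm can take every sufficiently large instance of the first kind and return a rational schedule with $S\le d^{1/4-\varepsilon}$ and $\mathcal W\le0.99V$.*

The choice $H=0$ makes the posterior equal to the prior. For an inpainting instance, append a coordinate that is standard Gaussian in every component and observe only that coordinate. The chain factorizes, and $V$ and $\mathcal W$ change by $O(1)$ for every $y$.

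The surrogate does not detect the obstruction. On these instances a geometric schedule has $J^{W_2}_{\rm MOG}=O(V/q)$ whether or not $\Phi$ is satisfiable (Appendix C.3).

## 4 A Mixture That Reads Its Schedule

This section constructs $P$ and describes its chain. Throughout, $S\le B$, implied constants are absolute, and $q$ exceeds a large absolute constant. Set $\omega=1/100$.

### 4.1 The clock and the tests

Define
$$
u_k=\frac{t_k}{1+t_k},\qquad h_k=q(u_{k+1}-u_k),\qquad \psi_k=\sum_{i<k}\frac{h_i^2}{1-u_i}.
$$
We call $\psi_k$ the *clock*. In a unit-variance Gaussian coordinate, $\psi_k/q^2$ is the deficit accumulated by step $k$.

Attach *station* $2i-1$ to the literal $X_i$ and station $2i$ to $\neg X_i$. Station $j$ is *visited* if $|\psi_k-j|<2\omega$ for some $k$. **The assignment of a schedule sets $X_i$ to true exactly when station $2i-1$ is visited.**

Let $L=4n+2$ and introduce the thresholds
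$$
\tau_1=1/B,\qquad \tau_{2j}=j-\omega\quad(1\le j\le2n+1),\qquad \tau_{2j+1}=j+\omega\quad(1\le j\le2n).
$$
They cut the clock axis into *cells* $0,\dots,L$. Cell $2j$ contains station $j$, and the odd cells are gaps. Put $\kappa_1=1/(2B)$ and $\kappa_c=\omega/2$ for $c\ge2$. Cell $c$ is *active* at step $k$ if
$$
\tau_c-\kappa_c\le\psi_k\le\tau_{c+1}+\kappa_{c+1},
$$
omitting the left condition for $c=0$ and the right one for $c=L$.

The chain will record the time spent in each cell $c<L$ in a vector $M\in\mathbb R^L$. We impose the following *tests*, each written in the form $\langle g,M\rangle\le b$ with $g\in\{0,\pm1\}^L$:

- Start: $M_0\le7/4$.
- Gaps: $\sum_{c\text{ odd}}M_c\le0$.
- Each variable $i$: $M_{4i-2}+M_{4i}\le7/4$.
- Each clause: $-\sum_jM_{2j}\le-9/10$, summed over the stations of its literals.

### 4.2 The components

Set
$$
\eta=\frac1{Bq^4},\quad K=Bq^9,\quad \sigma=Bq^{12},\quad a=\frac1{B^2q^{25}},\quad d_1=2B^2q^{15},\quad d_2=B^4q^{52}.
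$$
Let $d=d_1+L+1+d_2$ and $V_0=ad_2=B^2q^{27}$. Note that $K=d_1\eta/(2q^2)$, $d_2a^2=q^2$ and $\log d=O(q)$.

Component $r$ belongs to a cell $c_r$ and is a product of four blocks:
$$
\underbrace{\mathcal N\big(0,(1+c_r\eta)^{-1}I_{d_1}\big)}_{\text{clock }\mathsf C}\otimes
\underbrace{\mathcal N(\mu_r,I_L)}_{\text{memory }\mathsf M}\otimes
\underbrace{\mathcal N(\sigma\alpha_r,\sigma^2)}_{\text{anchor }\mathsf A}\otimes
\underbrace{\mathcal N(0,v_rI_{d_2})}_{\text{texture }\mathsf T}.
$$

| Component | $c_r$ | $\mu_r$ | $v_r$ | $\beta_r$ |
|---|---|---|---|---|
| Start | $0$ | $q^4\mathbf e_0$ | $a$ | $0$ |
| One writer for each $0<c<L$ | $c$ | $q^4\mathbf e_c$ | $a^2$ | $0$ |
| Acceptor | $L$ | $0$ | $a$ | $0$ |
| One rejector for each test $(g,b)$ | $L$ | $g$ | $a^2$ | $q^3(b+\omega)$ |

Put $G_r=K\sum_{c=1}^{c_r}\tau_c+\beta_r$, and let $\alpha_r$ be $\sqrt{2G_r}$ rounded down to a multiple of $1/d$. Then $\alpha_r^2/2=G_r+O(1)$ and $\alpha_r^2\le\sigma$. Every component other than the start has weight $d^{-9}$, and the start has the remaining weight.

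The anchor gives component $r$ a log-likelihood handicap of about $G_r$ without using exponentially small weights. The texture carries almost all the variance. Indeed, the other blocks have second moment $O(V_0/q)$, so
$$
V=(1+O(1/q))V_0,\qquad \|\bar x\|^2=O(V_0/q). \tag{3}
$$
We call the start and the acceptor *wide*, and the other components *narrow*.

### 4.3 The responsibilities

Let $\gamma_{k,r}$ be the posterior probability, or responsibility, of component $r$ at step $k$. The *record* $M_k$ has entries $M_{k,c}=\sum_{i<k}h_i\gamma_{i,r(c)}$, where $r(c)$ is the unique component of cell $c<L$.

Let $\Lambda_k$ be the texture log-likelihood ratio of wide against narrow, and let $\chi_r\in\{0,1\}$ indicate that $r$ is wide. Step $k$ is *calm* if $t_k\le q/a$ and $\|D_i^{\mathsf T}\|\le2a\sqrt{d_2}$ for all $i<k$.

**Lemma 4.1.** *On an event $\mathcal E$ of probability at least $1-d^{-4}$, the following hold for all $k$.*

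*(a) A calm step has $\Lambda_k\le O(q^2)$ and $\|\theta_k^{\mathsf T}\|\le2\sqrt{d_2t_k}$. If $t_k\le1$, the step is calm, $\|D_k^{\mathsf T}\|\le2a\sqrt{d_2}$, and $|\Lambda_k|=O(q^2t_k)$.*

*(b) If $t_k\le1/\sigma$, the start has responsibility at least $1-1/d$.*

*(c) Suppose $t_k>1/\sigma$. For $r$ in cell $c$ and $r'$ in cell $c-1$,*
$$
\log\frac{\gamma_{k,r}}{\gamma_{k,r'}}=K\big(\psi_k-\tau_c+O(\kappa_c/q)\big)+(\chi_r-\chi_{r'})\Lambda_k. \tag{4}
$$
*For the rejector of a test $(g,b)$,*
$$
\log\frac{\gamma_{k,\rm rej}}{\gamma_{k,\rm acc}}=q^3\big(\langle g,M_k\rangle-b-\omega\big)+O(q^{5/2})-\Lambda_k. \tag{5}
$$

*(d) The first three blocks of $D_k$ have squared norm $O(V_0/q)$.*

By (4), the clock selects the cell. By (5), the tests decide which component prevails in the last cell.

**Lemma 4.2.** *On $\mathcal E$, at every calm step, the components of inactive cells have total responsibility at most $1/d$. If cell $0$ is active, then $t_k\le1$.*

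**Lemma 4.3.** *On $\mathcal E$, suppose that step $k$ is calm, cell $L$ is active, and $\langle g,M_k\rangle\le b+2\omega$ for every test. Then the assignment of the schedule satisfies $\Phi$.*

Lemma 4.3 extracts a discrete choice from a continuous schedule. The clock advances by squared step lengths, while the record grows by step lengths. Crossing a gap without spending time in it requires a long step, and each variable has room for only one such step.

## 5 Global Optimization of the Surrogate

The surrogate has no feedback from the deficit to the label, and it can be optimized globally.

**Theorem 5.1.** *Given positive rational $\pi_r,\lambda_{r,i}$, rational $\beta\in[0,1]$, $S\ge2$ and $\varepsilon\in(0,1/2)$, one can compute a valid $S$-step schedule with $J_\beta\le(1+\varepsilon)\inf J_\beta$. The infimum is over all valid $S$-step schedules. The running time is polynomial in the input length times $(S/\varepsilon)^{O(\log(1/\varepsilon))}$.*

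Objective (2) is not a sum of step costs, because each step affects every eigenvalue through the nonlinear function $F$. The proof compresses the effects of earlier and later steps into $O(\log(1/\varepsilon))$ moments, which reduces the problem to a shortest path. It does not address estimating the MoG from data.

## 6 Related work

**Schedule optimization.** Our starting point is Levi and Elad (2026), who supply the surrogate, the precision scale and the deficit formula. Their approach extends the Gaussian spectral design of Benita et al. (2025). Sabour et al. (2024) solve an isotropic Gaussian case and optimize a KL upper bound more generally. Dynamic programming has been used for criteria that are additive over steps or blocks (Watson et al., 2021; Aghapour et al., 2026; Wainwright, 2026). Theorem 5.1 handles a non-additive criterion, borrowing moment compression from the fast multipole method (Greengard and Rokhlin, 1987).

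**Bounds for diffusion sampling.** Li, Cai and Wei (2025) prove nearly dimension-free step bounds for mixtures with a shared isotropic covariance. Jiao et al. (2025) give a Gaussian KL lower bound for a standard class of schedules, and Xun and Price (2026) prove query lower bounds with approximate scores. Gupta et al. (2024) show that posterior sampling can be cryptographically hard. In our instances the denoiser is exact and posterior sampling is easy, so the difficulty lies in choosing the schedule. We know of no earlier NP-hardness result for diffusion schedule design.

**Computation by diffusion.** Liu (2025) simulates counter machines with a diffusion whose drift need not be a score. We share the idea of storing registers in the state. Here the drift must come from the exact denoiser of a mixture, and discretization error drives the computation.

## 7 Conclusion

Given the posterior spectra, the selected-label objectives can be optimized over all valid schedules to any fixed relative accuracy. For general mixtures, no efficient method has a comparable guarantee for the Wasserstein error of the oracle chain, unless P = NP.

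This is a worst-case result that uses unequal covariances and rare components. It does not cover shared covariances, deterministic samplers, or the four-parameter family. Finding assumptions that make oracle design tractable is a natural next step.

## Appendix A. Proof of Lemma 2.1

For $1<s<S$, the BBDM reverse rule, with the coefficients in Appendix F.2 of Levi and Elad, reads
$$
\frac{x_{s-1}-m_{s-1}y}{1-m_{s-1}}=\frac{\rho_s}{\rho_{s-1}}\frac{x_s-m_sy}{1-m_s}+\frac{\rho_{s-1}-\rho_s}{\rho_{s-1}}\mathbb E[x_0\mid x_s,y]+\frac{\sqrt{\rho_{s-1}-\rho_s}}{\rho_{s-1}}z_s,
$$
where the $z_s$ are independent standard Gaussians. At $s=S$ the first term is absent and $\rho_S=0$. At $s=1$ the rule returns the denoiser output.

Set $\theta_{S-s}=\rho_s(x_s-m_sy)/(1-m_s)$. The bridge likelihood of $x_0$ is proportional to $\exp(\langle\theta_{S-s},x_0\rangle-\rho_s\|x_0\|^2/2)$, which gives (1). Any levels are realized by $m_s=s/S$ and $\delta_s=(1-m_s)^2/t_{S-s}$. ∎

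## Appendix B. Analysis of the responsibilities

### B.1 The noise event

For $v\ge0$ let $\xi_k(v)=\sum_{i<k}(Z(t_{i+1})-Z(t_i))/(1+vt_{i+1})$. Its coordinates are independent Gaussians of variance
$$
\nu_k(v)=\sum_{i<k}\frac{\Delta_i}{(1+vt_{i+1})^2}=\frac{t_k}{1+vt_k}-\sum_{i<k}\frac{v\Delta_i^2}{(1+vt_i)(1+vt_{i+1})^2}. \tag{6}
$$
In particular, $\nu_k(1)=u_k-\psi_k/q^2$. Put $u_k'=\sigma^2t_k/(1+\sigma^2t_k)$. Let $\mathcal E$ be the event that, for every $k$:

- $\|\xi_k^{\mathsf C}(1)\|^2$ is within a factor $1\pm\eta$ of its mean.
- $\|\xi_k^{\mathsf T}(0)\|^2$ and $\|\xi_k^{\mathsf T}(a)\|^2$ are within a factor $1\pm a$ of their means.
- $\|\xi_k^{\mathsf M}(1)\|\le q\sqrt{u_k}$ and $|\sigma\xi_k^{\mathsf A}(\sigma^2)|\le\sqrt{12u_k'\log d}$.

A chi-square variable with $p$ degrees of freedom has relative deviation above $x\in(0,1)$ with probability at most $2e^{-px^2/8}$. Together with Chernoff bounds for the last item, this gives
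$$
\mathbb P(\mathcal E^c)\le B\big(6e^{-q^2/8}+2^{q/2}e^{-q^2/4}+2d^{-6}\big)\le d^{-4}.
$$

We also need a deterministic estimate. Suppose $w_0=\xi_0=0$ and
$$
w_{i+1}=(1-\epsilon_i)w_i+\xi_{i+1}-\xi_i. \tag{7}
$$
Assume $\epsilon_i\ge0$ and $\sum_{i<k}\epsilon_i\le\epsilon\le1/10$. Assume also that, for $i\le k$, $\|\xi_i\|^2$ is within a factor $1\pm\epsilon$ of a nondecreasing sequence $n_i$. Since $w_j-\xi_j=-\sum_{i<j}\epsilon_iw_i$, induction gives $\|w_j\|\le2\sqrt{n_j}$. Hence
$$
\|w_k-\xi_k\|\le2\epsilon\sqrt{n_k},\qquad \|w_k\|^2=(1+O(\epsilon))n_k. \tag{8}
$$

### B.2 The block recursions

Normalize the state by
$$
w^{\mathsf C}=\frac{\theta^{\mathsf C}}{1+t},\qquad w^{\mathsf M}=\frac{\theta^{\mathsf M}}{1+t},\qquad w^{\mathsf A}=\frac{\sigma\theta^{\mathsf A}}{1+\sigma^2t},\qquad w^{\mathsf T}=\frac{\theta^{\mathsf T}}{1+at}.
$$
A component $\mathcal N(\mu,\Sigma)$ has denoiser $(\Sigma^{-1}+tI)^{-1}(\theta+\Sigma^{-1}\mu)$. Let $\bar\mu_k$ and $\bar\alpha_k$ denote averages under $\gamma_{k,\cdot}$. Substitution in (1) gives
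$$
\begin{aligned}
w_k^{\mathsf M}&=\sum_{i<k}(u_{i+1}-u_i)\bar\mu_i+\xi_k^{\mathsf M}(1), & D_k^{\mathsf M}&=w_k^{\mathsf M}+(1-u_k)\bar\mu_k,\\
w_k^{\mathsf A}&=\sum_{i<k}(u'_{i+1}-u'_i)\bar\alpha_i+\sigma\xi_k^{\mathsf A}(\sigma^2), & D_k^{\mathsf A}&=\sigma\big(w_k^{\mathsf A}+(1-u_k')\bar\alpha_k\big).
\end{aligned} \tag{9}
$$

The clock block obeys (7) with noise $\xi^{\mathsf C}(1)$ and $0\le\epsilon_i\le q\eta(u_{i+1}-u_i)$. Also $\|D_k^{\mathsf C}\|\le\|w_k^{\mathsf C}\|$.

Let $\Gamma_k$ be the total responsibility of the wide components. Then
$$
D_k^{\mathsf T}=\phi_k\theta_k^{\mathsf T},\qquad \phi_k=\frac{\Gamma_ka}{1+at_k}+\frac{(1-\Gamma_k)a^2}{1+a^2t_k}\le\frac a{1+at_k}. \tag{10}
$$
The texture block obeys (7) with noise $\xi^{\mathsf T}(a)$ and $0\le\epsilon_i\le\min(a\Delta_i,1-\Gamma_i)$.

Applying the triangle inequality to these recursions bounds the $L^4$ norms of $\|D_k\|$ and $a\|w_k^{\mathsf T}\|$ by $O(B\sqrt d+\sigma B+\sigma^{3/2}+q^4)=O(d)$. By Cauchy–Schwarz,
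$$
\mathbb E\big[(\|D_k\|^2+a^2\|w_k^{\mathsf T}\|^2)\mathbf 1_{\mathcal E^c}\big]=O(1). \tag{11}
$$

Finally, Gaussian integration shows that, up to a term independent of $r$,
$$
\log\gamma_{k,r}=\log\pi_r+\ell(1+c_r\eta)+\Big[\langle\mu_r,w_k^{\mathsf M}\rangle-\tfrac{u_k}2\|\mu_r\|^2\Big]+\Big[\alpha_rw_k^{\mathsf A}-\tfrac{u_k'}2\alpha_r^2\Big]+\chi_r\Lambda_k, \tag{12}
$$
where $\ell(\lambda)=\frac{\|\theta_k^{\mathsf C}\|^2}{2(\lambda+t_k)}-\frac{d_1}2\log(1+t_k/\lambda)$.

### B.3 Proof of Lemma 4.1

Work on $\mathcal E$. The case $k=0$ is immediate, so let $t=t_k>0$.

**Texture and part (a).** Define $\zeta$ by $\|\theta_k^{\mathsf T}\|^2=d_2t(1+\zeta)$. Then
$$
\Lambda_k=\frac{\|\theta_k^{\mathsf T}\|^2}2\Big(\frac a{1+at}-\frac{a^2}{1+a^2t}\Big)-\frac{d_2}2\log\frac{1+at}{1+a^2t}=\frac{d_2}2\int_{a^2t}^{at}\frac{\zeta-x}{(1+x)^2}\,dx. \tag{13}
$$
At a calm step, (1) gives $\|\theta_k^{\mathsf T}-Z^{\mathsf T}(t)\|\le2at\sqrt{d_2}$. Therefore
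$$
|\zeta|\le z:=3a(1+2\sqrt t)\le1/10,
$$
which gives the norm bound in (a).

If $t\le400$, (13) yields $|\Lambda_k|=O(d_2a^2t)=O(q^2t)$. If $400<t\le q/a$, then $a^2t\le z$ and $3z\le at$. The integral is then at most $z^2/2-2z^2/(1+3z)^2<0$.

For a calm step with $t\le1$, (10) gives $\|D_k^{\mathsf T}\|\le2a\sqrt{d_2}$. By induction, all steps with $t\le1$ are calm. This proves (a).

**Clock.** By (8), $\|w_k^{\mathsf C}\|^2=(1+O(q\eta))d_1(u_k-\psi_k/q^2)$. For $1\le\lambda\le1+q\eta$,
$$
2\ell'(\lambda)=\frac{d_1t}{\lambda(\lambda+t)}-\frac{\|\theta_k^{\mathsf C}\|^2}{(\lambda+t)^2}=d_1\big(\psi_k/q^2+O(q\eta u_k)\big).
$$
Integrating,
$$
\ell(1+c\eta)-\ell(1+(c-1)\eta)=K\psi_k+O(q^8u_k). \tag{14}
$$

**Memory.** By (9), $\|w_k^{\mathsf M}\|\le q^4u_k+q\sqrt{u_k}$. The first bracket in (12) is therefore $O(q^8u_k+q^5\sqrt{u_k})$.

Every test has $\|g\|\le\sqrt q$, so (9) also gives $\|w_k^{\mathsf M}-q^3M_k\|\le2q$. For a rejector, the first bracket equals $q^3\langle g,M_k\rangle+O(q^2)$.

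**Part (b).** Let $t\le1/\sigma$ and assume (b) at earlier steps. Those steps have $\bar\alpha_i\le\sqrt\sigma/d\le1$, so $|w_k^{\mathsf A}|\le\sqrt{14u_k'\log d}$. The second bracket in (12) is at most $(w_k^{\mathsf A})^2/(2u_k')\le7\log d$, and it vanishes for the start.

Since $\psi_k\le2q^2t^2$, the estimates above show that the clock, memory and texture terms differ between components by $O(1)$. Every other component thus has responsibility $O(d^{-9+7})$. Summing over at most $q$ components proves (b).

**Part (c).** Steps beginning at levels at most $1/\sigma$ contribute at most $1$ to the drift of $w^{\mathsf A}$ in (9). Later steps contribute at most $\sqrt\sigma/(1+\sigma)\le1$. Hence $|w_k^{\mathsf A}|\le q$ at every step.

For $t>1/\sigma$ we have $(1-u_k')\alpha_r^2\le1$. The second brackets of two components therefore differ by
$$
-(G_r-G_{r'})+O\big(1+q\sqrt{|G_r-G_{r'}|}\big).
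$$
For adjacent cells, $G_r-G_{r'}=K\tau_c+O(q^3)$. Combine this with (14), the memory bound and $|\log\pi_r|=O(q)$. The total error is $O(q^8+q\sqrt{K\tau_c})$, which is $O(K\kappa_c/q)$ both for $c=1$ and for $c\ge2$. This is (4).

A rejector and the acceptor have the same weight and clock term, and their handicaps differ by $q^3(b+\omega)$. This gives (5).

**Part (d).** The same estimates give $\|D_k^{\mathsf C}\|\le2\sqrt{d_1}$, $\|D_k^{\mathsf M}\|\le3q^4$ and $|D_k^{\mathsf A}|\le\sigma(q+1)$. Their squares sum to $O(B^2q^{26})=O(V_0/q)$. ∎

### B.4 Proof of Lemma 4.2

By Cauchy–Schwarz, $q^2u_k^2=(\sum_{i<k}h_i)^2\le B\psi_k$. If cell $0$ is active, the right side is at most $3/2$, so $t_k\le1$.

If $t_k\le1/\sigma$, then $\psi_k\le2q^2t_k^2\le1/B$. Cell $0$ is active, and Lemma 4.1(b) applies.

Otherwise, take a component of an inactive cell. Compare it with a component of the neighboring cell in the direction of $\psi_k$. The first term in (4) favors the neighbor by at least $q^9/4$.

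If the neighboring cell is not $0$, choose a narrow component in it. The texture then offsets the advantage by at most $\max(\Lambda_k,0)=O(q^2)$. If the neighboring cell is $0$, it is active, so $t_k\le1$ and $|\Lambda_k|=O(q^2)$. In both cases the inactive component has responsibility at most $e^{-q^9/5}$. Summing proves the lemma. ∎

### B.5 Proof of Lemma 4.3

All steps up to $k$ are calm, and $\sum_ih_i\le q$. By Lemma 4.2, inactive components receive at most $q/d$ of the total step length. Write $M=M_k$.

Let $k_*\le k$ be the first step at which cell $L$ is active. Since the clock is nondecreasing, all visits precede $k_*$. The start, gap and variable tests give
$$
qu_{k_*}\le\sum_cM_c+q/d\le2(n+1),
$$
so $u_{k_*}\le\omega$.

Suppose station $j$ is visited at step $i_1$. Let $i_2\le k_*$ be the first step with $\psi_{i_2}\ge j+1-2\omega$. For $i_1\le i<i_2$, only cell $2j$ and odd cells can be active. Moreover,
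$$
\sum_{i_1\le i<i_2}h_i\ge\Big(\sum_{i_1\le i<i_2}h_i^2\Big)^{1/2}\ge\sqrt{(1-\omega)(1-4\omega)}>0.97.
$$
The gap test gives $M_{2j}\ge0.97-2\omega-q/d>0.9$. Since $1.8>7/4+2\omega$, no variable has both of its stations visited. Every visited literal is therefore true under the assignment.

If station $j$ is not visited, cell $2j$ is never active and $M_{2j}\le q/d$. The clause tests thus force a visited literal in every clause. ∎

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.2

The construction has $5n+n'+5\le q$ components. The claims about its dimension, parameters and computation follow from the definitions.

### C.1 Schedules whose assignment fails

Suppose the assignment does not satisfy $\Phi$. We show by induction that, on $\mathcal E$,
$$
\|D_k^{\mathsf T}\|\le2a\sqrt{d_2}\qquad\text{whenever }t_k\le q/a. \tag{15}
$$
The induction hypothesis makes step $k$ calm. Lemma 4.1(a) covers $t_k\le1$, so let $t_k>1$.

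By Lemma 4.2, the start has responsibility at most $1/d$. The same holds for the acceptor if cell $L$ is inactive. If cell $L$ is active, Lemma 4.3 supplies a test violated by more than $2\omega$. By (5), its rejector leads the acceptor by at least $\omega q^3/2$ in log-responsibility.

Thus $\Gamma_k\le2/d\le a$ and $\phi_k\le2a^2$. It follows that $\|D_k^{\mathsf T}\|\le4a^2\sqrt{d_2q/a}\le2a\sqrt{d_2}$, proving (15).

If $t_N\le q/a$, then (11) and (15) give $\mathbb E\|D_N^{\mathsf T}\|^2=O(V_0/q)$. Otherwise, let $k_1$ be the first step with $t_{k_1}>q/a$. On $\mathcal E$,
$$
\|\theta_{k_1}^{\mathsf T}\|/t_{k_1}\le2a\sqrt{d_2}+2\sqrt{d_2/t_{k_1}}\le3\sqrt{V_0/q}.
$$
The left side is always at most $2a\|w_{k_1}^{\mathsf T}\|$, so (11) controls its contribution outside $\mathcal E$. For $k\ge k_1$, the bound $0\le\phi_k\le1/t_k$ and independence of the next noise increment give
$$
\mathbb E\|\theta_{k+1}^{\mathsf T}/t_{k+1}\|^2\le\mathbb E\|\theta_k^{\mathsf T}/t_k\|^2+d_2\Delta_k/t_{k+1}^2.
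$$
The added terms sum to at most $d_2/t_{k_1}\le V_0/q$. Since $\|D_N^{\mathsf T}\|\le\|\theta_N^{\mathsf T}\|/t_N$, we again obtain $\mathbb E\|D_N^{\mathsf T}\|^2=O(V_0/q)$.

Lemma 4.1(d), (3) and (11) now give $\mathbb E\|\hat x_0-\bar x\|^2=O(V/q)$. The bound on $\mathcal W$ follows from the triangle inequality, because the point mass at $\bar x$ is at distance $\sqrt V$ from $P$.

### C.2 A schedule from a satisfying assignment

Let $j_1<\dots<j_n$ be the stations of the true literals. Put $j_0=0$ and $j_{n+1}=2n+1$. For $0\le k\le n$ choose
$$
h_k=\sqrt{(1-u_k)(j_{k+1}-j_k)}.
$$
Then $\psi_k=j_k$ for $k\le n+1$, $u_{n+1}\le\omega$, and $0.99\le h_k\le\sqrt3$.

Continue with $t_{n+2}=1$ and $t_{k+1}=(1+1/q)t_k$, stopping at the first $t_N\ge q/a$. Since $\log(q/a)\le1.5q$, this uses $S\le4q^2$ steps.

The vector $M^*=\sum_{k\le n}h_k\mathbf e_{2j_k}$ passes every test. At each step $k\le n$ we have $t_k\le1$, and only cell $2j_k$ is active. On $\mathcal E$, Lemma 4.2 therefore gives $\|M_{n+1}-M^*\|_1=O(q/d)$.

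For $t=t_k\ge1$ and $x=at$, (6) gives
$$
\frac t{1+x}\Big(1-\frac x{q(1+x)}\Big)-a\le\nu_k(a)\le\frac t{1+x}. \tag{16}
$$
Indeed, the steps up to level $1$ contribute at most $a$ to the last sum in (6). Each later step has $a\Delta_i/(1+at_{i+1})\le x/(q(1+x))$.

**The acceptor stays dominant.** We claim that, on $\mathcal E$, its responsibility is at least $1-1/d$ at every step $k\ge n+1$. Assume this at steps $n+1,\dots,k-1$. Then $\|M_k-M^*\|_1=O(q/d)$. The texture damping satisfies $\sum_{i<k}\epsilon_i\le at_{n+1}+B/d\le2a$, so (8) applies.

If $t\le1$, Lemma 4.1(a) gives $|\Lambda_k|=O(q^2)$. If $t\ge1$, (8) and (16) give
$$
\zeta=\frac{(1+x)^2\|w_k^{\mathsf T}\|^2}{d_2t}-1=x+O(x/q+a).
$$
For $t$ above a suitable absolute constant, $\zeta\ge2x/3$. This exceeds the midpoint of the integration interval in (13). The weight in that integral is decreasing, so $\Lambda_k\ge0$. For smaller $t$, (13) gives $|\Lambda_k|=O(q^2)$.

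Thus $\Lambda_k\ge-O(q^2)$ in all cases. By (5), the acceptor leads every rejector by at least $\omega q^3/2$. Since $\psi_k\ge2n+1$, summing (4) over cells shows that it leads every remaining component by at least $K\omega/4$. This proves the claim.

**The output.** On $\mathcal E$, the claim, (8) and (10) imply
$$
\|D_N^{\mathsf T}-a\xi_N^{\mathsf T}(a)\|=O(a\sqrt{V_0}).
$$
The expected squared difference outside $\mathcal E$ is $O(1)$, as in (11). By (16), $a\xi_N^{\mathsf T}(a)$ is a centered isotropic Gaussian with coordinate variance $a(1-O(1/q))$. The texture marginal of $P$ is within squared Wasserstein distance $d^{-8}V_0$ of $\mathcal N(0,aI)$.

The two texture blocks can therefore be coupled at cost $O(V_0/q)$. Any extension of this coupling to the other blocks adds $O(V_0/q)$, by their second-moment bounds. This completes the proof of Theorem 3.1. ∎

### C.3 Consequences

For Corollary 3.2, take $p=\lceil4/\varepsilon\rceil$ and $B=q^p$, with $q=O_\varepsilon(n+n')$ sufficiently large. The construction takes polynomial time. Also $d^\varepsilon\ge q^{16}\ge4q^2$ and $d^{1/4-\varepsilon}\le2q^{p-3}\le B$.

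For $c=1/(3(4p+53))$, both $C/q$ and $2\sqrt{C/q}$ are at most $q^{-1/3}\le d^{-c}$. Theorem 3.1 thus reduces 3-SAT to the stated gap problem. A schedule returned by the algorithm in the last assertion would decode to a satisfying assignment. ∎

For the remark on the surrogate, use $t_k=(1+1/q)^{k-1}$ up to the first level above $q/a$. Inequality (16) still holds, so the texture of the start contributes $O(V_0/q^2)$ to $J^{W_2}_{\rm MOG}$. Every other term is at most its weighted variance, and these sum to $O(V_0/q)$.

## Appendix D. Proof of Theorem 5.1

Put $t_{N+1}=\infty$, and let $e(x)=x-t_k$ on $[t_k,t_{k+1})$. Integration by parts in (2) gives
$$
f(\lambda)=\int_0^\infty\frac{2\lambda e(x)}{(\lambda+x)^3}\,dx=\sum_{k=0}^N\frac{(z_{k+1}-z_k)^2}{1-z_k}\ge\frac1S, \tag{17}
$$
where $z_k=t_k/(\lambda+t_k)$ and $z_{N+1}=1$.

Since $1-\sqrt{1-f}=f/(1+\sqrt{1-f})$, a relative error $O(\epsilon_1)$ in $f\in[0,1]$ causes a relative error $O(\sqrt{\epsilon_1})$ in $F(f)$. Choose $\epsilon_1$ to be a small constant times $\varepsilon^2$. By (17), an additive error $\epsilon_1/S$ in $f$ is also acceptable.

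**Rounding the levels.** Let $\zeta_1=\epsilon_1/S^2$. Clamp the positive levels to $[\zeta_1\lambda_{\min},\lambda_{\max}/\zeta_1]$. Then round them upward to a rational grid of polynomial size whose consecutive ratios are at most $1+\zeta_1$.

The $k$th summand in $1-f(\lambda)$ is $(1-t_{k-1}/t_k)\cdot\lambda t_k/(\lambda+t_k)^2$. If $t_k$ is clamped, this is at most $\zeta_1$ before and after clamping. If only $t_{k-1}$ is clamped, it changes by at most $\zeta_1$. Rounding changes each factor by $O(\zeta_1)$. Hence $f$ changes by $O(\epsilon_1/S)$ at every input eigenvalue, and it suffices to optimize over grid schedules.

**Compressing the interactions.** Truncate the Taylor series of $(1+z)^{-3}$ about $1/2$. This gives a rational polynomial $\sum_{j<J}c_jz^j$ with relative error at most $\epsilon_1$ on $[0,1]$, where $J=O(\log(1/\epsilon_1))$ and $\sum_j|c_j|\le J^3$.

For $1\le k\le N$ and $0\le j<J$, define
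$$
A_{k,j}=\int_0^{t_k}\frac{2e(x)x^j}{t_k^{j+2}}\,dx,\qquad Q_{k,j}=\int_{t_k}^\infty\frac{2e(x)t_k^{j+1}}{x^{j+3}}\,dx.
$$
These moments lie in $[0,2]$, since $0\le e(x)\le x$.

Let $t_k\le\lambda<t_{k+1}$. In (17), apply the polynomial approximation with $z=x/\lambda$ below $t_k$, and with $z=\lambda/x$ above $t_{k+1}$. The integrand is nonnegative, so $f(\lambda)$ is approximated to relative error $\epsilon_1$ by
$$
\sum_jc_j\Big(\frac{t_k}\lambda\Big)^{j+2}A_{k,j}+\int_{t_k}^{t_{k+1}}\frac{2\lambda(x-t_k)}{(\lambda+x)^3}\,dx+\sum_jc_j\Big(\frac\lambda{t_{k+1}}\Big)^{j+1}Q_{k+1,j}. \tag{18}
$$
The first sum is omitted for $k=0$, and the last for $k=N$. With the same endpoint conventions,
$$
\begin{aligned}
A_{k+1,j}&=(t_k/t_{k+1})^{j+2}A_{k,j}+\int_{t_k}^{t_{k+1}}2(x-t_k)x^jt_{k+1}^{-j-2}\,dx,\\
Q_{k,j}&=(t_k/t_{k+1})^{j+1}Q_{k+1,j}+\int_{t_k}^{t_{k+1}}2(x-t_k)t_k^{j+1}x^{-j-3}\,dx.
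\end{aligned}
$$
All these integrals are rational functions of the levels.

Run the first recursion forward and the second backward, rounding each result down to a multiple of $\zeta_2=\epsilon_1/(2S^2J^3)$. The multipliers are at most one, so each moment has error at most $S\zeta_2$. Expression (18) changes by at most $\epsilon_1/S$.

**The shortest path.** Form a graph with layers $1,\dots,N$, a source at level $0$, and a sink at level $\infty$. A vertex specifies a grid level and $2J$ multiples of $\zeta_2$ in $[0,2]$, representing the moments.

Join vertices in consecutive layers when their levels are nondecreasing and both rounded recursions hold. At the source require only the forward recursion, and at the sink only the backward one. Source–sink paths correspond bijectively to grid schedules.

Charge an edge from $t_k$ to $t_{k+1}$ the terms of (2) with $t_k\le\lambda_{r,i}<t_{k+1}$. Evaluate them using (18) with the rounded moments, clipped to $[0,1]$, and compute $F$ to relative accuracy $\epsilon_1$. Every path then has cost $(1+O(\sqrt{\epsilon_1}))J_\beta$, so a shortest path gives the required schedule.

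There are at most $(3/\zeta_2)^{2J}=(S/\varepsilon)^{O(\log(1/\varepsilon))}$ vertices per layer and grid level, which gives the stated running time. ∎
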